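\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\cT}{\mathcal T}
\newcommand{\uX}{\underline X}
\newcommand{\uZ}{\underline Z}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\title{\Large A Short Consistency Proof for Structure Adapted Wavelet Estimators in Panel Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Bada, Kneip, Liebl, Mensinger, Gualtieri and Sickles (2021) gives uniform consistency and a mean square rate for a wavelet estimator of jumping panel coefficients. We derive both assertions from one deterministic inequality, which compares the estimator with a pooled instrumental variables fit on a block of dates containing no jump. The proof uses neither orthogonality nor the wavelet coefficients of the true parameter. It gives the stated rates whenever the cross-section grows, with the design condition read as a bound on quadratic forms. An example shows that a bound on eigenvalues alone is insufficient. For a fixed cross-section the stated rate is false. There we determine the correct form of the rate, and show that a larger threshold gives a nearly parametric one.
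\end{abstract}

\section{Introduction}

In a long panel, the effect of one regressor may change at dates at which the effects of the others do not. Bada et al.\ (2021) describe this situation by the model
\begin{equation}\label{model}
Y_{it}=\mu+X_{it}'\beta_t+\alpha_i+\theta_t+e_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,
\end{equation}
where each of the $P$ components of $\beta_t$ is a step function with its own unknown jump dates, and the regressors may be endogenous. Their Structure Adapted Wavelet (SAW) estimator thresholds instrumental variables (IV) estimates in a matrix-valued Haar basis built from the data. Their main result, Theorem 1, asserts uniform consistency and a mean square rate.

Our contribution is a short proof of this theorem. The partial sums of the unthresholded SAW expansion are ordinary pooled IV estimators on dyadic blocks of dates. Take a block on which the parameter is constant. With high probability, thresholding deletes all terms inside the block, and it changes the coarser terms by amounts that form a geometric series. Hence the SAW estimator is close to the pooled estimator on that block. Blocks of length one give uniform consistency, and maximal blocks give the mean square rate.

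The original development expands the true parameter in the random basis and proves that the expansion is sparse (Proposition 1 there). It also imposes matrix orthonormality conditions and bounds the estimation errors of all coefficients (Lemma 1 there). In our argument the true parameter is never expanded and orthonormality plays no role. The squared error is bounded date by date, so there are no cross terms between basis functions. The only probabilistic step is a union bound for sums of instruments times errors. This comparison refers to the development in the article; we have not had access to its supplement, and we know of no independent proof.

Two qualifications are needed, because the theorem is not true exactly as printed. First, its eigenvalue condition does not control the nonsymmetric moment matrices that arise with instruments. We impose the condition on their symmetric parts, on all blocks, and also allow a weaker high-level condition. Second, the rate claimed for fixed $n$ fails even with orthonormal regressors and Gaussian errors. Mean square consistency does hold in that case, and we prove it with a rate that is sharp up to a constant in the exponent. Proposition \ref{counter} contains both counterexamples.

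Multiple breaks in regressions were studied by Bai and Perron (1998), and common breaks in panels by Qian and Su (2016). An earlier version of the SAW method is in Bada (2015). Removing noise by a threshold calibrated through a union bound goes back to Donoho and Johnstone (1994). This device and the geometric summation over levels are standard and, as we recall, also occur in the early versions of the SAW analysis. The link between Haar partial sums and averages over dyadic partitions is used by Engel (1994) and Donoho (1997). Haar systems adapted to a weight appear in Coifman, Jones and Semmes (1989) and Girardi and Sweldens (1997); Proposition \ref{telescope} is an IV version of their martingale structure. Comparison with a fit on an ideal local window is the principle of Lepski, Mammen and Spokoiny (1997), applied to Haar projections by Gach, Nickl and Spokoiny (2013). Zhang (2019) and Zhang and Chatterjee (2022) obtain global rates for the fused lasso by summing pointwise bounds over constant pieces, as we do here.

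Section \ref{setup} defines the estimator and states the results. Section \ref{post} draws the consequences for jump detection, and Section \ref{concl} concludes. The proof for growing $n$ is in Appendix \ref{appmain}. The remaining proofs are in Appendices \ref{appfixed} and \ref{appcounter}.

\section{Setup and Estimation Procedure}\label{setup}

\subsection{Model}

Put $N=T-1$, $d=2P+1$ and $\cT=\{2,\dots,T\}$. Differencing \eqref{model} gives
\[
\Delta Y_{it}=\uX_{it}'\gamma_t+\Delta e_{it},\qquad t\in\cT,
\]
with $\uX_{it}=(X_{it}',-X_{i,t-1}',1)'$ and the nonrandom parameter $\gamma_t=(\beta_t',\beta_{t-1}',\Delta\theta_t)'$. Let $\uZ_{it}\in\mathbb R^d$ be the instruments, and let $S$ be the total number of jumps of the $d$ components of $\gamma$. We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm.

\subsection{Dyadic Blocks and Pooled Estimators}

Let $N\ge2$ be a power of two. A \emph{block} is one of the $2N-1$ intervals obtained from $\cT$ by repeated halving, including $\cT$ and the singletons. If $|I|\ge 2$, the left and right halves of the block $I$ are $I_1$ and $I_2$. For each block put
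\[
Q_I=\frac1{n|I|}\sum_{t\in I}\sum_{i=1}^n\uZ_{it}\uX_{it}',\qquad
u_I=\frac1{n|I|}\sum_{t\in I}\sum_{i=1}^n\uZ_{it}\Delta e_{it},
\]
and let
\[
g_I=Q_I^{-1}\frac1{n|I|}\sum_{t\in I}\sum_{i=1}^n\uZ_{it}\Delta Y_{it}
\]
be the pooled IV estimator. For $I=\{t\}$ we write $Q_t,u_t,g_t$. If $\gamma$ is constant on $I$, then
\begin{equation}\label{pooled}
g_I=\gamma_t+Q_I^{-1}u_I\qquad(t\in I).
\end{equation}
We measure the noise by $\xi_I=\sqrt{|I|}\,\|u_I\|$ and $\xi=\max_I\xi_I$.

The maximal blocks on which $\gamma$ is constant form a partition of $\cT$. Their number is denoted by $D$.

\subsection{Structure Adapted Wavelet Estimation}

For $|I|\ge2$ let $R_I=\big(\tfrac12Q_{I_1}^{-1}+\tfrac12Q_{I_2}^{-1}\big)^{-1/2}$, where roots of matrices are principal roots. The $N$ basis functions are $W_0(t)=W_0=Q_\cT^{-1/2}$ and
\[
W_I(t)=\sqrt{N/|I|}\,\Big(\mathbf 1\{t\in I_1\}\,Q_{I_1}^{-1}-\mathbf 1\{t\in I_2\}\,Q_{I_2}^{-1}\Big)R_I,\qquad |I|\ge2 .
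\]
These are the functions $W_{l,k}$ of Bada et al.\ (2021), indexed by their supports. Their matrices $A_{l,2k-1}$ and $A_{l,2k}$ are $Q_{I_1}^{-1}R_I$ and $Q_{I_2}^{-1}R_I$. With $\nu$ and $\omega$ ranging over all $N$ indices, the IV coefficients solve
\begin{equation}\label{IV}
\sum_{t\in\cT}W_\omega(t)'\sum_{i=1}^n\uZ_{it}\Big(\Delta Y_{it}-\uX_{it}'\sum_\nu W_\nu(t)\tilde b_\nu\Big)=0\qquad\text{for all }\omega.
\end{equation}
Given a threshold $\lambda=\lambda_{nT}$, obtain $\hat b_\nu$ from $\tilde b_\nu$ by setting to zero each coordinate of absolute value at most $\lambda$. The SAW estimator is
\[
\hat\gamma_t=\sum_\nu W_\nu(t)\hat b_\nu .
\]

\begin{proposition}\label{telescope}
Suppose that the inverses and roots above exist. The unique solution of \eqref{IV} is
\begin{equation}\label{coef}
\tilde b_0=Q_\cT^{1/2}g_\cT,\qquad \tilde b_I=\tfrac12\sqrt{|I|/N}\,R_I\,(g_{I_1}-g_{I_2}).
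\end{equation}
For every block $J$ and every $t\in J$,
\begin{equation}\label{tele}
W_0\tilde b_0+\sum_{I\supsetneq J}W_I(t)\tilde b_I=g_J .
\end{equation}
\end{proposition}

\begin{rmk}
Bada et al.\ (2021) solve the moment equations under their orthonormality conditions and obtain $\tilde b_\nu=(nN)^{-1}\sum_{i,t}W_\nu(t)'\uZ_{it}\Delta Y_{it}$. By uniqueness, this agrees with \eqref{coef} whenever those conditions hold. They include $W_0'Q_\cT W_0=\Id$, which forces $Q_\cT$ to be symmetric. Formula \eqref{coef} solves the moment equations without symmetry.
\end{rmk}

\subsection{Assumptions and Main Asymptotic Results}

\paragraph{Assumption A (dimensions).} $P$ is fixed, $N\ge2$ is a power of two, $n\to\infty$, and $(\log T)^r/n\to0$ for every $r>0$. The length $T$ may be fixed or divergent.

\paragraph{Assumption A$^\star$.} $P$, $n$ and $S$ are fixed, and $N\to\infty$ through powers of two.

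\paragraph{Assumption B (design).} There is a $c>0$ such that, for all sufficiently large samples, almost surely $x'Q_Ix\ge c\|x\|^2$ for all blocks $I$ and all $x\in\mathbb R^d$.

\paragraph{Assumption C (errors).} For $1\le s<s'\le T$ and $p=1,\dots,d$, the variables
\[
U=\frac1{\sqrt{n(s'-s+1)}}\sum_{i=1}^n\sum_{t=s+1}^{s'}\uZ_{it,p}\Delta e_{it}
\]
satisfy $EU^2\le M$ and $P\big(|U|\ge x\sqrt{EU^2}\big)\le\delta_0\exp(-\delta_1x^\delta)$ for all $x>0$. The positive constants $M,\delta_0,\delta_1,\delta$ do not depend on $n,T,s,s',p$.

\paragraph{Discussion of assumptions.}
Assumptions A, A$^\star$ and C are those of Bada et al.\ (2021), with $\delta$ for their $\delta_2$ and with C understood for all components of the instrument vector. For symmetric $Q_I$, Assumption B is their lower bound on the smallest eigenvalue. They print this bound for the blocks carrying nonzero true coefficients; we require it on all blocks, since the estimator inverts every $Q_I$. For nonsymmetric $Q_I$ we apply it to $(Q_I+Q_I')/2$. Proposition \ref{counter}(b) shows that the literal reading would make the theorem false. We do not use their fourth moment condition or the convergence of the $Q_I$.

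The design enters the proof only through the number
\[
K=\text{the largest of the norms }\ \|Q_\cT^{-1/2}\|,\ \ \|Q_I^{-1}\|,\ \ \|Q_{I_j}^{-1}R_I\|,\ \ \|R_IQ_{I_j}^{-1}\| .
\]
For growing $n$ it is therefore enough to assume the following.

\paragraph{Assumption B$^\circ$.} The inverses and roots defining the estimator exist with probability tending to one, and $K=O_p(1)$.

\medskip
This also admits instruments for which $x'Q_Ix$ is indefinite. For example, by continuity it holds if $T$ is fixed and the $Q_I$ converge in probability to full rank limits at which the principal roots exist. It also holds if the $Q_I$ converge in probability, uniformly in $I$, to one matrix with positive eigenvalues.

\begin{lemma}\label{weights}
Assumption B implies $K\le K_0:=\max\{1/c,\sqrt{2d/c}\}$, and hence B$^\circ$.
\end{lemma}

From now on let
\[
\eta=\sqrt N\,\lambda,\qquad \varepsilon=\frac{(\log N)^{1/\delta}}{\sqrt n},\qquad \MSE=\frac1N\sum_{t\in\cT}\|\hat\gamma_t-\gamma_t\|^2,
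\]
and $D^*=\min\{(S+1)\log N,\,N\}$. The last quantity is called $J^*$ by Bada et al.\ (2021). The next lemma is the deterministic inequality on which the proof rests.

\begin{lemma}\label{local}
Let $\gamma$ be constant on the block $J$, and let $t\in J$. If $|J|=1$ or $2K\xi\le\eta$, then
\[
\|\hat\gamma_t-\gamma_t\|\le\frac{K(\xi_J+4\sqrt d\,\eta)}{\sqrt{|J|}} .
\]
\end{lemma}

\begin{theorem}[SAW estimator]\label{main}
Under Assumptions A, C, and either B or B$^\circ$, the following hold.
\begin{itemize}
\item[(i)] $\max_t\|\hat\gamma_t-\gamma_t\|=O_p(\varepsilon+\eta)$. This is $o_p(1)$ whenever $\eta\to0$.
\item[(ii)] If $\eta/\varepsilon\to\infty$, then $\MSE=O_p(\eta^2D/N)$. In particular, if $\eta\asymp\varepsilon^\kappa$ with $0<\kappa<1$, then
\begin{equation}\label{rate}
\MSE=O_p\bigg(\Big(\frac{(\log N)^{2/\delta}}{n}\Big)^{\kappa}\,\frac{D^*}{N}\bigg).
\end{equation}
\end{itemize}
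Under Assumptions A$^\star$, B and C, the following hold.
\begin{itemize}
\item[(iii)] If $\eta=C_0\varepsilon$ with a sufficiently large constant $C_0$, then \eqref{rate} holds with $\kappa=1$.
\item[(iv)] If $\eta\asymp\varepsilon^\kappa$ with $0<\kappa<1$, then $E(\MSE)=O\big(\exp(-c_1(\log N)^\kappa)\big)$ for some $c_1>0$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) contain all the conclusions of Theorem 1 of Bada et al.\ (2021) under Assumption A. They place no restriction on the number, sizes or locations of the jumps. The original theorem also claims \eqref{rate} with $\kappa<1$ under A$^\star$. For fixed $n$, however, $\varepsilon\to\infty$, so the threshold $\varepsilon^\kappa$ falls below the noise level $\varepsilon$. Part (a) of the next result shows that this claim is false and that (iv) is sharp up to the value of $c_1$.

\begin{proposition}\label{counter}
Let $0<\kappa<1$, $\delta=2$ and $\eta\asymp\varepsilon^\kappa$.
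\begin{itemize}
\item[(a)] There is a model satisfying A$^\star$, B and C, with bounded stationary exogenous regressors and all $Q_I=\Id$, in which $P\big(\MSE\ge\exp(-c_2(\log N)^\kappa)\big)\to1$ for some $c_2<\infty$. In particular, \eqref{rate} fails.
\item[(b)] There is a model satisfying A and C in which $\max_t\|\hat\gamma_t-\gamma_t\|\to\infty$ in probability, although regressors and instruments have bounded fourth moments, all eigenvalues of every $Q_I$ equal one, and $\max_IE\|Q_I-\Id\|\to0$.
\end{itemize}
\end{proposition}

\section{Post-SAW Estimation Procedure}\label{post}

By \eqref{tele}, the unthresholded SAW estimator at date $t$ is $g_t$. The shifted and unshifted finest-level statistics by which Bada et al.\ (2021) locate the jumps are therefore
\[
\frac{g_{2k,p}-g_{2k+1,p}}{\sqrt{2N}}\quad\text{and}\quad\frac{g_{2k,p+P}-g_{2k+1,p+P}}{\sqrt{2N}},\qquad 1\le k\le N/2,\quad 1\le p\le P.
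\]
The numerators estimate $\beta_{2k,p}-\beta_{2k+1,p}$ and $\beta_{2k-1,p}-\beta_{2k,p}$. A jump between the two dates concerned is declared when the statistic exceeds $\lambda$ in absolute value. The post-SAW estimator is the IV estimator that treats the declared jumps as known.

\begin{theorem}[Post-SAW estimator]\label{oracle}
Suppose that A, B$^\circ$ and C hold, that $\eta/\varepsilon\to\infty$, and that eventually every jump of every slope has size at least $3\eta$. Then, with probability tending to one, the declared jumps are exactly the true ones, and the post-SAW estimator equals the infeasible estimator based on the true jump dates.
\end{theorem}

For $\eta\asymp\varepsilon^\kappa$, the size condition follows from Assumption D of Bada et al.\ (2021), which bounds the jumps below by a multiple of $\varepsilon^{\kappa^*}$ with $\kappa^*<\kappa$. Any limit law of the infeasible estimator thus carries over to the post-SAW estimator.

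\section{Conclusion}\label{concl}

The SAW estimator is a thresholded telescoping sum of pooled IV estimators. Stopping the sum at a block without jumps yields both its uniform consistency and its mean square rate. The rate depends on the threshold dominating the largest noise term. The threshold $\eta\asymp\varepsilon^\kappa$ with $\kappa<1$ achieves this under Assumption A. For fixed $n$ it should be replaced by a large multiple of $\varepsilon$.

\appendix

\section{Proof of the Main Result}\label{appmain}

When a block $I$ is fixed, we abbreviate $Q_{I_j},g_{I_j},u_{I_j},R_I$ to $Q_1,Q_2,g_1,g_2,u_1,u_2,R$.

\begin{proof}[Proof of Proposition \ref{telescope}]
Define $\tilde b$ by \eqref{coef}. From the definitions, $Q_1+Q_2=2Q_I$ and
\[
(Q_1+Q_2)g_I=Q_1g_1+Q_2g_2,\qquad R^2=2Q_1(Q_1+Q_2)^{-1}Q_2 .
\]
Hence, for $t\in I_1$,
\[
W_I(t)\tilde b_I=\tfrac12Q_1^{-1}R^2(g_1-g_2)=(Q_1+Q_2)^{-1}Q_2(g_1-g_2)=g_1-g_I .
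\]
Exchanging the halves gives $W_I(t)\tilde b_I=g_2-g_I$ for $t\in I_2$. Since $W_0\tilde b_0=g_\cT$, the sum in \eqref{tele} telescopes to $g_J$.

For $J=\{t\}$ this says that the fitted parameter at date $t$ is $g_t$. So every sum over $i$ in \eqref{IV} vanishes. The computation is valid for arbitrary values of $(g_t)_{t\in\cT}$, so the square matrix $\mathbf W=(W_\nu(t))_{t,\nu}$ is onto, and hence invertible. The matrix $n\mathbf W'\operatorname{diag}(Q_t)\mathbf W$ of the linear system \eqref{IV} is then invertible too.
\end{proof}

\begin{proof}[Proof of Lemma \ref{weights}]
Call a real matrix $G$ positive if $x'Gx>0$ for all real $x\ne0$, or equivalently if $\operatorname{Re}z^*Gz>0$ for all complex $z\ne0$. Sums and inverses of positive matrices are positive. So is $G^{-1/2}=\frac2\pi\int_0^\infty(s^2\Id+G)^{-1}ds$; this formula holds for every matrix without eigenvalues in $(-\infty,0]$ (Higham, 2008, Ch.~6). Thus $R$ and $W_0$ exist and are positive.

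A positive $G$ satisfies $\tr(G'G^{-1})\le d$, trivially so if it is symmetric. In general, $G'z=\zeta Gz$ with $z\neq0$ implies $\overline{z^*Gz}=\zeta\,z^*Gz$, so all eigenvalues $\zeta$ of $G^{-1}G'$ have modulus one.

Put $A_j=Q_j^{-1}R$, so that $A_1+A_2=2R^{-1}$. Applying Assumption B to the columns of $A_j$ gives
\[
c\big(\|A_1\|^2+\|A_2\|^2\big)\le\sum_{j=1,2}\tr\big((Q_jA_j)'A_j\big)=2\tr(R'R^{-1})\le2d .
\]
The same argument with $Q_j'$ in place of $Q_j$ bounds $RQ_j^{-1}$. Likewise $c\|W_0\|^2\le\tr(W_0'Q_\cT W_0)=\tr(W_0'W_0^{-1})\le d$. Finally, $\|Q_Ix\|\ge c\|x\|$ gives $\|Q_I^{-1}\|\le1/c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
A block containing $t$ either strictly contains $J$ or lies in $J$. By \eqref{tele} and \eqref{pooled},
\begin{equation}\label{split}
\hat\gamma_t-\gamma_t=Q_J^{-1}u_J+\Big[W_0(\hat b_0-\tilde b_0)+\sum_{I\supsetneq J}W_I(t)(\hat b_I-\tilde b_I)\Big]+r_t,
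\end{equation}
where $r_t=\sum_{I\subseteq J,\,|I|\ge2}W_I(t)\hat b_I$. The first term has norm at most $K\xi_J/\sqrt{|J|}$. Thresholding moves each coefficient vector by at most $\sqrt d\,\lambda$, and $\|W_I(t)\|\le K\sqrt{N/|I|}$. So the bracket has norm at most
\[
K\sqrt d\,\eta\Big(N^{-1/2}+\sum_{m\ge1}(2^m|J|)^{-1/2}\Big)\le\frac{4K\sqrt d\,\eta}{\sqrt{|J|}} .
\]
It remains to see that $r_t=0$. If $|J|=1$, the sum is empty. Otherwise, for $I\subseteq J$, \eqref{coef} and \eqref{pooled} give
\begin{equation}\label{inner}
\sqrt N\,\|\tilde b_I\|=\tfrac12\sqrt{|I|}\,\big\|RQ_1^{-1}u_1-RQ_2^{-1}u_2\big\|\le K(\xi_{I_1}+\xi_{I_2}).
\end{equation}
If $2K\xi\le\eta$, then $\|\tilde b_I\|\le\lambda$ and $\hat b_I=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (i) and (ii)]
A block $I=\{s+1,\dots,s'\}$ has $s'-s+1\le2|I|$. If $\sqrt n\,\xi_I>x$, then one of the $d$ corresponding variables in Assumption C has $|U|>x/\sqrt{2d}$. With $a=\delta_1(2dM)^{-\delta/2}$ and a union bound over the blocks, we obtain
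\begin{equation}\label{tail}
P(\sqrt n\,\xi_I>x)\le d\delta_0e^{-ax^\delta},\qquad P(\xi>x\varepsilon)\le2d\delta_0N^{1-ax^\delta}.
\end{equation}
The last bound tends to zero as $x\to\infty$, uniformly in $N\ge2$. Thus $\xi=O_p(\varepsilon)$. Moreover $K=O_p(1)$, and $\varepsilon\to0$ by Assumption A.

(i) Apply Lemma \ref{local} with $J=\{t\}$.

(ii) Since $\eta/\varepsilon\to\infty$, the event $2K\xi\le\eta$ has probability tending to one. On this event, square the bound of Lemma \ref{local} and sum it over the $|J|$ dates of a maximal block $J$ on which $\gamma$ is constant. The length cancels, and summing over the $D$ blocks gives
\begin{equation}\label{sum}
\MSE\le\big(\tfrac12+4K\sqrt d\,\big)^2\,\eta^2D/N .
\end{equation}
The $D$ blocks arise from $\cT$ by halving every block on which $\gamma$ is not constant. Each halving adds one piece, and at most $S$ blocks are halved at each of the $\log_2N$ levels. Hence
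\[
D\le\min\{1+S\log_2N,\,N\}\le D^*/\log2 .
\]
Since $\varepsilon^\kappa/\varepsilon\to\infty$ for $\kappa<1$, \eqref{rate} follows.
\end{proof}

\section{Proofs for Fixed Cross-Sections and Jump Detection}\label{appfixed}

\begin{proof}[Proof of Theorem \ref{main} (iii) and (iv)]
(iii) If $C_0>2K_0a^{-1/\delta}$, then \eqref{tail} and $N\to\infty$ give $P(2K\xi>\eta)\to0$. So \eqref{sum} applies.

(iv) Below, $C$ and $c'$ are positive constants that may change from line to line. Use \eqref{split} with the maximal block $J\ni t$ on which $\gamma$ is constant, and put $y_I=K_0(\xi_{I_1}+\xi_{I_2})$. By \eqref{inner},
\[
\|r_t\|\le K_0\sum_{I\ni t,\ |I|\ge2}|I|^{-1/2}\,y_I\mathbf 1\{y_I>\eta\}.
\]
As $n$ is fixed, \eqref{tail} and the Cauchy--Schwarz inequality give
\[
E\big(y_I^2\mathbf 1\{y_I>\eta\}\big)\le\big(Ey_I^4\cdot P(y_I>\eta)\big)^{1/2}\le Ce^{-c'\eta^\delta}.
\]
Minkowski's inequality and the geometric series yield $E\|r_t\|^2\le Ce^{-c'\eta^\delta}$. The bounds on the other two terms of \eqref{split} hold for every sample, and $E\xi_J^2\le C$. Summing over $t$ as before,
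\[
E(\MSE)\le C(1+\eta^2)D/N+Ce^{-c'\eta^\delta}.
\]
The first term is $N^{-1+o(1)}$, and $\eta^\delta\asymp(\log N)^\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
By \eqref{pooled} for singletons, each numerator differs from the slope difference it estimates by at most $2K\xi$. With probability tending to one, $2K\xi\le\eta$. The absolute value of a numerator is then at most $\eta$ where there is no jump and at least $2\eta$ where there is one. A jump is declared exactly when it exceeds $\sqrt2\,\eta$. On this event the two IV estimators use the same jump dates, so they coincide.
\end{proof}

\section{Proof of Proposition \ref{counter}}\label{appcounter}

Let $P=1$, $\theta_t=0$, and let the $e_{it}$ be independent standard normal variables. Let $n$ be a multiple of four, and choose $v,w\in\{-1,1\}^n$ orthogonal to each other and to $(1,\dots,1)'$. Put $Z_{it}=v_i$ for even $t$ and $Z_{it}=w_i$ for odd $t$, and let $\uZ_{it}=(Z_{it},-Z_{i,t-1},1)'$. Then $n^{-1}\sum_i\uZ_{it}\uZ_{it}'=\Id$ for all $t$.

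Each sum in Assumption C is a nonzero linear combination of $n(s'-s+1)$ errors, with coefficients of absolute value at most two. So C holds with $M=4$ and $\delta=2$.

For a block $I=\{t,t+1\}$, every basis function other than $W_I$ takes the same value at $t$ and $t+1$. Therefore
\begin{equation}\label{pair}
\hat\gamma_t-\hat\gamma_{t+1}=R_I^{-1}\sqrt{2N}\,\hat b_I,\qquad \sqrt{2N}\,\tilde b_I=R_I(g_t-g_{t+1}).
\end{equation}
A coordinate of $\sqrt{2N}\,\tilde b_I$ survives thresholding exactly when its absolute value exceeds $\sqrt2\,\eta$.

\paragraph{Part (a).} Take $n=4$ and $X_{it}=Z_{it}$, so that $Q_I=R_I=\Id$. The slope may be constant or have any fixed number of jumps. To make the regressors stationary, exchange $v$ and $w$ by a single independent fair coin toss. This does not change the laws of the sums in Assumption C.

The third coordinate of $\gamma_t$ is zero. The third coordinate of $g_t-g_{t+1}$ is
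\[
V_t=2\bar e_t-\bar e_{t-1}-\bar e_{t+1}\sim\mathcal N(0,3/2),
\]
where bars denote cross-section means. The $N/4$ variables $V_2,V_6,\dots,V_{N-2}$ are independent. If one of them has $|V_t|>\sqrt2\,\eta$, then \eqref{pair} gives $\hat\gamma_{t,3}^2+\hat\gamma_{t+1,3}^2\ge V_t^2/2\ge\eta^2$.

The number of such $t$ is binomial with parameters $N/4$ and $q=P(|V_2|>\sqrt2\,\eta)$. Since $\eta^2\asymp(\log N)^\kappa\to\infty$, the normal tail gives $q\ge e^{-\eta^2}$ for large $N$, and so $Nq\to\infty$. By Chebyshev's inequality, the count is at least $Nq/8$ with probability tending to one. In that case
\[
\MSE\ge\eta^2q/8\ge\exp(-c_2(\log N)^\kappa)=N^{-o(1)},
\]
whereas \eqref{rate} would give $\MSE=O_p((\log N)^{1+\kappa}/N)$.

\paragraph{Part (b).} Take $n\asymp N^{1/4}$ and a constant slope. Let $\tau$ be uniform on $\{3,5,\dots,T\}$ and independent of the errors. With $h=N^{1/4}$, put $m_t=h\mathbf 1\{t=\tau\}$ and $X_{it}=Z_{it}+m_t$. Fourth moments are bounded, since $Em_t^4\le2$. If $F_{jk}$ denotes the matrix whose only nonzero entry is a one in position $(j,k)$, then
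\[
Q_t=\Id+m_tF_{31}-m_{t-1}F_{32}.
\]
All $Q_I$, and the averages of their inverses, are lower triangular with unit diagonal. So their eigenvalues equal one and the estimator is well defined. Also $E\|Q_I-\Id\|\le4h/N\to0$.

Consider the block $I=\{\tau-1,\tau\}$. Here $Q_{\tau-1}=\Id$, $Q_\tau^{-1}=\Id-hF_{31}$ and $R_I=\Id+\frac h4F_{31}$. By \eqref{pooled} and \eqref{pair},
\[
\sqrt{2N}\,\tilde b_I=u_{\tau-1}-u_\tau+\tfrac h4F_{31}(u_{\tau-1}+3u_\tau).
\]
The first two coordinates are $O_p(n^{-1/2})=o_p(\eta)$, so they are deleted with probability tending to one. The third diverges in absolute value in probability, because $u_{\tau-1,1}+3u_{\tau,1}\sim\mathcal N(0,20/n)$ and $h/\sqrt n\to\infty$. Since $\eta\to0$, it survives with probability tending to one. The matrix $R_I^{-1}$ fixes $(0,0,1)'$, so \eqref{pair} gives $\|\hat\gamma_{\tau-1}-\hat\gamma_\tau\|\to\infty$ in probability, although $\gamma_{\tau-1}=\gamma_\tau$. \qed

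\end{document}
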